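# Implicit Regularization in Matrix Factorization with Too Few Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow on a full dimensional factorization $X=UU^\top$ with $m\ll n^2$ Gaussian measurements, when the labels are random or too few to reveal a planted matrix. We prove that a moderately small initialization attains the minimum nuclear norm up to a factor $1+o(1)$. For random labels we compute the leading correction, which is not monotone in the initialization scale. In the limit of vanishing initialization, the nuclear norm conjecture of Gunasekar et al. fails with high probability for all $2\le m\ll n$. When $m\gg\sqrt n\log n$ it fails by the factor $1+(\kappa+o(1))m/n$, for an explicit constant $\kappa\approx0.476$.

## 1 Introduction

When the measurements determine a low rank matrix, many different biases lead to the same answer. What an algorithm prefers is best seen on problems where nothing can be recovered. Gunasekar et al. (2017) included such problems in their simulations, using $m=nr/4$ measurements of an $n\times n$ matrix of rank $r$. Factorized gradient descent still returned a nearly minimal nuclear norm, which supported their conjecture that gradient flow from vanishing initialization minimizes it exactly. Some of their experiments also showed a gap. They left open whether it came from finite initialization, from numerical error, or from the conjecture itself.

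Later work explains neither the near agreement nor the gap on these random problems. The conjecture holds for commuting measurements (Gunasekar et al., 2017), and its analogue holds for a different algorithm, mirror descent (Wu and Rebeschini, 2021). Under restricted isometry, gradient descent recovers the planted matrix (Li et al., 2018; Stöger and Soltanolkotabi, 2021), but this needs enough measurements. On the negative side there are experiments (Arora et al., 2019) and small, specially constructed completion problems (Razin and Cohen, 2020; Li et al., 2021), the last of which refutes the conjecture. High dimensional analyses have taken $m\asymp n^2$. Erba et al. (2025) characterize the explicitly regularized minimizer, and Martin et al. (2026) describe the flow by non-rigorous mean field methods.

We ask how far gradient flow is from the minimum nuclear norm on a typical problem with too few measurements. The answer is a sum of two explicit costs. One decreases as the initialization shrinks, as in the commuting case. The other comes from non-commutativity and increases. As a result the conjecture is asymptotically right and yet almost always false, and a finite initialization can be better than an infinitesimal one.

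## 2 Factorized Gradient Flow for Gaussian Matrix Regression

Let $\mathcal A(X)_i=\langle A_i,X\rangle$ and $\mathcal A^*(\nu)=\sum_i\nu_iA_i$, for symmetric $A_1,\dots,A_m\in\mathbb R^{n\times n}$. A *solution* is a matrix $X\succeq0$ with $\mathcal A(X)=y$, and $\mathrm{OPT}$ is the least nuclear norm of a solution. Gradient flow on $U\in\mathbb R^{n\times n}$ is
$$\dot U=\mathcal A^*(r)U,\qquad r=y-\mathcal A(UU^\top).\tag{1}$$
It exists for all time, since $\frac d{dt}\|U\|_F^2=2\langle r,y-r\rangle\le|y|^2/2$. The path $X_t=U_tU_t^\top$ depends only on $X_0$, and we write $X_\infty(X_0)$ for its limit. The conjecture says that for $X_{\rm init}\succ0$, if
$$\hat X=\lim_{\alpha\to0}X_\infty(\alpha X_{\rm init})$$
exists and is a solution, then $\|\hat X\|_*=\mathrm{OPT}$.

We take the $A_i$ independent from the Gaussian orthogonal ensemble (GOE). We normalize so that $\langle A_i,M\rangle\sim N(0,\|M\|_F^2/2n)$ for symmetric $M$, which makes the limiting spectrum $[-1,1]$. Throughout, $n\to\infty$, $m\ge2$ and $\gamma:=m/n^2\to0$. We consider two label models.

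* **Independent labels:** $y\ne0$ is independent of $\mathcal A$.
* **Planted labels:** $y=\mathcal A(X^*)$ for a deterministic nonzero $X^*\succeq0$, and $m\le nr_*/2$, where $r_*=\|X^*\|_F^2/\|X^*\|_{\rm op}^2$ is the stable rank.

The bound $nr_*/2$ is the threshold at which $X^*$ begins to create an outlier eigenvalue of $\mathcal A^*(y)$ (Péché, 2006). For a flat spectrum it includes the scaling $m=nr/4$.

We describe the initialization $X_0=\alpha I$ by
$$L=\log\frac{|y|}{n\alpha},$$
taken to be a deterministic sequence. The symbols $o(\cdot)$, $O(\cdot)$, $\to$ and $\sim$ are meant in probability. We write w.h.p. for "with probability tending to one", and $c,C$ for positive absolute constants.

## 3 Excess Nuclear Norm and Main Results

Let $S=\mathcal A^*(y)/|y|$ and $\lambda=\lambda_{\max}(S)$. Every solution satisfies $\langle S,X\rangle=|y|$, so its *excess*
$$\mathcal E(X)=\frac{\lambda\|X\|_*}{|y|}-1$$
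is nonnegative. Let $\mathcal E_{\min}$ be the least excess of a solution. Then $\|X\|_*/\mathrm{OPT}=(1+\mathcal E(X))/(1+\mathcal E_{\min})$.

Our first result is that the conjecture holds to leading order.

**Theorem 1.** *In either label model, let $L\to\infty$ with $L\le n/\sqrt{m+n}$. Then w.h.p. the flow from $\alpha I$ converges to a solution, and*
$$\|X_\infty(\alpha I)\|_*/\mathrm{OPT}\to1.$$
*If $m=o(n)$, no upper bound on $L$ is needed.*

The correction involves one constant. Let $\mu(dw)=\frac2\pi\sqrt{w(2-w)}\,dw$ on $[0,2]$, and write $\mu(\phi)=\int\phi\,d\mu$. Define
$$q_k=(\sqrt{k+1}-\sqrt k)^2,\qquad p_k=\prod_{1\le j<k}(1-q_j),\qquad \psi(w)=\sum_{k\ge1}\frac{p_k}{2k+w},\qquad \kappa=\tfrac18\mu(w\psi^2).$$
Since $q_k\ge1/(8k)$, we have $p_k\to0$. Telescoping gives $\sum p_kq_k=1$, so $\sum p_k/k\le8$ and $\psi$ is bounded. The Stieltjes transform of the semicircle law gives $\mu(1/(2k+w))=2q_k$ and $\mu(1/w)=2$. Hence $\mu(\psi)=2$, and by Cauchy–Schwarz
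$$4=\mu(\psi)^2<\mu(1/w)\,\mu(w\psi^2)=16\kappa .$$
The inequality is strict because $\psi$ is not a multiple of $1/w$. So $\kappa>1/4$. Numerically, $\kappa\approx0.476$.

**Theorem 2.** *In either label model, let $m=o(n)$. Then w.h.p. the limit $\hat X$ exists for every $X_{\rm init}\succ0$, is the same for all of them, and is a solution. For a random variable $\chi$ with law $\chi^2_{m-1}$,*
$$\mathcal E(\hat X)=(\kappa+o(1))\frac\chi n,\qquad \mathcal E_{\min}\le\Big(\frac14+o(1)\Big)\frac\chi n.$$
*Thus w.h.p. $\hat X$ does not have minimum nuclear norm. If also $m\gg\sqrt n\log n$, then*
$$\frac{\|\hat X\|_*}{\mathrm{OPT}}=1+(\kappa+o(1))\frac mn.$$

For independent labels we can also follow the dependence on the initialization.

**Theorem 3.** *Fix $a>0$. Let the labels be independent and $m\ge n^{1/3+a}$. Then*
$$\mathcal E_{\min}\sim\frac57\Big(\frac{15\pi}{16\sqrt2}\,\gamma\Big)^{2/5}.$$
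*If $L\to\infty$, $L\le n^{2/3-a}$ and $\gamma L^{3/2}\to0$, then w.h.p. the flow from $\alpha I$ converges to a solution, and*
$$\mathcal E(X_\infty(\alpha I))\sim\frac3{2L}+\frac{\sqrt\pi\,\kappa}4\,\gamma L^{3/2}.$$

The last expression is least at $L\approx1.86\,(n^2/m)^{2/5}$. There it is about $1.34\,\gamma^{2/5}$, whereas $\mathcal E_{\min}\approx0.96\,\gamma^{2/5}$. Beyond this point a smaller initialization gives a larger nuclear norm.

This cannot happen for commuting measurements. In that case $X_\infty(\alpha I)$ minimizes $\operatorname{tr}(X\log X-X)+\log(1/\alpha)\operatorname{tr}X$ over the solutions, so its trace never increases as $\alpha$ shrinks.

## 4 Theoretical Analysis

We first reduce to one measurement plus independent noise. We then compute the cost of fitting that noise, both in the best way and in the way gradient flow does it. The Sudakov–Fernique, Hanson–Wright and Gaussian concentration inequalities are used in their standard forms (Vershynin, 2018).

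### Warm up: one measurement carries the labels

The flow is unchanged by an orthogonal change of basis in $\mathbb R^m$, so we rotate $y$ onto the first axis. The first measurement becomes $S$. Put $Z=0$ for independent labels and $Z=X^*/\|X^*\|_F$ for planted labels.

In both models, $y$ is independent of the components of the $A_i$ orthogonal to $Z$. Hence the other $m-1$ rotated measurements are independent of $(y,S)$, and they are independent GOE matrices projected onto $Z^\perp$. The matrix $S$ is such a projected matrix plus $|\mathcal A(Z)|Z$. So, in operator norm,
$$S=G+H+O(n^{-1/2}),\qquad H=\sqrt{m/2n}\,Z,\qquad 0\preceq H\preceq I/2,\tag{2}$$
where $G$ is GOE. For independent labels, $S=G$.

**Lemma 4.** *For deterministic $0\preceq H\preceq I/2$, we have $\lambda_{\max}(G+H)\le1+O((1+\|H\|_F)/\sqrt n)$.*

*Proof.* For unit vectors $u,v$, the variance of $u^\top Gu-v^\top Gv$ is at most $|u-v|^2/n$. Let $g$ be a standard Gaussian vector and $z=\frac12+\eta$, with $\eta>0$. Sudakov–Fernique and completing the square give
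$$\mathbb E\lambda_{\max}(G+H)\le\mathbb E\max_{|u|=1}\Big(\frac{\langle g,u\rangle}{\sqrt n}+u^\top Hu\Big)\le z+\frac{\operatorname{tr}(zI-H)^{-1}}{4n}\le1+2\eta^2+\frac{\operatorname{tr}H}n+\frac{\|H\|_F^2}{n\eta}.$$
Take $\eta=\|H\|_F/\sqrt n$, or let $\eta\to0$ if $H=0$. Fluctuations about the mean are $O(n^{-1/2})$ by Gaussian concentration. ∎

Since $\|H\|_F^2=o(n)$, the empirical spectrum of $S$ tends to the semicircle law. With Lemma 4 this gives
$$\lambda\to1,\qquad \lambda\le1+O(\sqrt{m+n}/n).\tag{3}$$

Now divide $\mathcal A$ by $\lambda$, divide $y$ by $|y|$, and multiply $X$ by $\lambda/|y|$. This only rescales time in (1). In the new units we write
$$\mathcal A(X)=(\langle A,X\rangle,\mathcal B(X)),\qquad y=(1,0),\qquad r=(\rho,\xi),\qquad A=S/\lambda=I-W.$$
The components of $\mathcal B$ are $B_2,\dots,B_m$, and the initialization is $\alpha=\lambda e^{-L}/n$. W.h.p. $0\preceq W\preceq3I$, and the empirical spectrum of $W$ tends to $\mu$. For every solution,
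$$\mathcal E(X)=\operatorname{tr}X-1=\langle W,X\rangle.$$

Without $\mathcal B$, the flow would follow the curve $\alpha e^{sA}$. Suppose $L\to\infty$. By convexity there is a unique $\beta>0$ with $\alpha\operatorname{tr}e^{\beta A}=1$. We call
$$P_\beta=\alpha e^{\beta A}=e^{-\beta W}/T_0(\beta),\qquad\text{where }T_j(s)=\operatorname{tr}(W^je^{-sW}),$$
the *Gibbs state*.

**Lemma 5.** *If $L\to\infty$, then $\beta\sim L$, $T_1(\beta)=o(T_0(\beta))$ and $T_2(\beta)=o(T_1(\beta))$. Moreover, for $j=0,1,2$ and uniformly in $0\le s\le\beta$,*
$$T_j(\beta-s)\le e^{o(1)s}\,T_j(\beta).$$

*Proof.* We have $\beta=L-\log\lambda+\log(n/T_0(\beta))$, so $\beta\to\infty$. For fixed small $\eta>0$, a positive fraction of the eigenvalues of $W$ lies in $[\eta/2,\eta]$. Hence $T_j(\beta)\ge c_\eta ne^{-\eta\beta}$, while $T_j(0)\le9n$. It follows that $\log(T_j(0)/T_j(\beta))=o(\beta)$. This gives $\beta\sim L$, and log-convexity of $T_j$ gives the last claim.

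Eigenvalues above $2\eta$ contribute at most $9ne^{-2\eta\beta}$ to $T_1(\beta)$ and $T_2(\beta)$. So $T_{j+1}(\beta)\le(2\eta+o(1))T_j(\beta)$ for $j=0,1$. ∎

### Getting started: fitting the other measurements

Let $P\succeq0$ be a trace one matrix that commutes with $W$ and is determined by $(y,S)$. Set
$$V=P^{1/2},\qquad b=\mathcal B(P),\qquad \epsilon=|b|,\qquad \omega=\langle W,P\rangle,\qquad \delta=\sqrt{\omega+\epsilon^2},\qquad \tau=\frac mn\|P\|_{\rm op}.$$
We call $P$ *admissible* if $\tau\to0$, $\omega\to0$ and $\langle W^2,P\rangle\le o(1)\,\omega$. The last condition gives $\|WV\|_F=o(\delta)$. By Lemma 5, the Gibbs state is admissible whenever $L\to\infty$ and $\tau\to0$.

With $P'=P-\langle P,Z\rangle Z$, we have
$$\epsilon^2=\frac{\|P'\|_F^2}{2n\lambda^2}\,\chi,\qquad \chi\text{ having law }\chi^2_{m-1}.\tag{4}$$
Since $\|P\|_F^2\le\|P\|_{\rm op}$, it follows that $\epsilon^2=O(\tau)$ and $\delta\to0$.

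We use the norm
$$N(M)=\|M\|_F+\sqrt{m/n}\,\|M\|_{\rm op},$$
for which $N(V)=1+\sqrt\tau$. The next lemma contains everything this section needs from the randomness of $\mathcal B$.

**Lemma 6.** *Let $P$ be admissible.*

*(a) W.h.p., for all $\nu$, $M$ and $R$,*
$$\|\mathcal A^*(\nu)M\|_F\le C|\nu|N(M),\qquad |\mathcal A(MR^\top)|\le CN(M)\|R\|_F.$$

*(b) The matrix $K_\phi=(\operatorname{tr}B_i\phi(W)B_jP)_{ij}$ satisfies $\|K_\phi-\frac14\mu(\phi)I\|_{\rm op}\to0$, uniformly for $\phi$ in any compact subset of $C[0,3]$.*

*(c) The matrix $\Xi=\mathcal B^*(b)$ satisfies $\|\Xi\|_{\rm op}\to0$.*

*Proof.* Condition on $(y,S)$.

(a) Let $k=\lceil m/n\rceil$. For $|\nu|=\|Y\|_F=1$, the variable $\langle\mathcal B^*(\nu),Y\rangle$ is centered Gaussian with variance at most $1/n$. Such pairs with $\operatorname{rank}Y\le k$ have a net of constant precision and size $e^{C(m+nk)}$ (Candès and Plan, 2011, Lemma 3.1). The usual net argument bounds all of these variables by $C\sqrt k$.

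So the best rank $k$ approximation of $\mathcal B^*(\nu)$ has Frobenius norm at most $C\sqrt k$, and the remainder has operator norm at most $C$. Together with $\|A\|_{\rm op}\le2$, this gives the first bound. The second is its dual.

(b) Fix $\phi$ and a unit vector $\nu$. Then $\nu^\top K_\phi\nu=\langle B,\phi(W)BP\rangle$, where $B=\mathcal B^*(\nu)$ has the law of $B_2$. This Gaussian quadratic form has mean
$$\frac{\operatorname{tr}\phi(W)}{4n\lambda^2}+O(1/n)=\frac14\mu(\phi)+o(1).$$
The map $M\mapsto\phi(W)MP$ has operator norm at most $\|\phi\|_\infty\|P\|_{\rm op}$ and Hilbert–Schmidt norm at most $\sqrt n\|\phi\|_\infty\|P\|_F$. By Hanson–Wright, the deviation from the mean is at most $C\|\phi\|_\infty\tau^{1/4}$, except with probability $2e^{-m/\sqrt\tau}$. A union bound over a net of $9^m$ unit vectors proves the claim for this $\phi$. Uniformity follows from linearity in $\phi$ and the bound $\|K_\phi\|_{\rm op}\le\|\phi\|_\infty\|K_1\|_{\rm op}$.

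(c) If $P'=0$ then $\Xi=0$. Otherwise, given $b$,
$$\Xi=\epsilon B'+\epsilon^2P'/\|P'\|_F^2,$$
where $\lambda B'$ is a GOE matrix projected orthogonally to $Z$ and $P'$. The first term has norm $O(\epsilon)$. By (4), the second has norm $O(\frac mn\|P'\|_{\rm op})$. Finally, $\sqrt{m/n}\,\|Z\|_{\rm op}\le1$ gives
$$\tfrac mn\|P'\|_{\rm op}\le\tau+\tfrac mn\|P\|_F\|Z\|_{\rm op}\le\tau+\sqrt\tau.\qquad∎$$

The factor $V$ nearly fits the first label but misses the others by $b$. We correct it by subtracting
$$\Delta_\phi=\phi(W)\,\Xi\,V.$$

**Lemma 7.** *Let $P$ be admissible. Uniformly over functions $\phi$ on $[0,3]$ with bounded supremum and Lipschitz constant, we have $\|\Delta_\phi\|_F\le C\|\phi\|_\infty\epsilon$ and $N(\Delta_\phi)=o(1)$. Moreover,*
$$\mathcal A\big((V-\Delta_\phi)(V-\Delta_\phi)^\top\big)=\Big(1,\ \big(1-\tfrac12\mu(\phi)\big)b\Big)+o(\delta),\tag{5}$$
$$\|W^{1/2}(V-\Delta_\phi)\|_F^2=\omega+\tfrac14\mu(w\phi^2)\,\epsilon^2+o(\delta^2).\tag{6}$$

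*Proof.* The two norm bounds follow from Lemma 6(a) and (c). By (a) again, they imply $\mathcal A(\Delta_\phi\Delta_\phi^\top)=o(\epsilon)$.

Next, $\mathcal A(P)=(1-\omega,b)$ and $\mathcal B(\Delta_\phi V)=K_\phi b=\frac14\mu(\phi)b+o(\epsilon)$. Since $\langle V,\Xi V\rangle=\epsilon^2$,
$$\langle A,\Delta_\phi V\rangle=\langle A\phi(W)V,\Xi V\rangle=\phi(0)\epsilon^2+O(\epsilon\|WV\|_F)=o(\delta).$$
As $\omega=o(\delta)$, this proves (5).

For (6), expand the square. The cross term is $-2\langle WV,\Delta_\phi\rangle=o(\delta^2)$, and $\|W^{1/2}\Delta_\phi\|_F^2=b^\top K_{w\phi^2}b$. ∎

### From nearly fitting to fitting

The next lemma uses the standard bound on trajectory length under a nondegenerate Jacobian (see Oymak and Soltanolkotabi, 2019). We also need a finer estimate, because the excess is much smaller than the distance the flow still has to travel.

**Lemma 8.** *Let $P$ be admissible. There is $c>0$ such that w.h.p. the following holds for every $U_0$ with $\|U_0-V\|_F\le c$ and $|r_0|\le c$. The flow from $U_0$ converges to a solution, with*
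$$|r_t|\le|r_0|e^{-t/8},\qquad \int_t^\infty\|\dot U\|_F\le2|r_t|.$$
*Writing $D_t=\|W^{1/2}U_t\|_F$, we have*
$$\big|\sqrt{\mathcal E(X_\infty)}-D_0\big|\le C\big(|\xi_0|+|r_0|D_0\big).\tag{7}$$

*Proof.* We first show that
$$\|\mathcal A^*(\nu)U\|_F\ge|\nu|/4\qquad\text{for all }\nu,\text{ whenever }\|U-V\|_F\le3c.\tag{8}$$
We have $\|AV\|_F\to1$, $K_1=\frac14I+o(1)$, and $\mathcal B(AP)=b-\mathcal B(WV\cdot V)=o(1)$. Hence $\|\mathcal A^*(\nu)V\|_F\ge(\frac12-o(1))|\nu|$.

Write $U=V+\Delta$. Let $Q$ project onto the right singular vectors of $\Delta$ with singular value above $3c\sqrt{n/m}$. Then $\operatorname{rank}Q\le m/n$, so $N(VQ)\le2\sqrt\tau$. Also $N(\Delta(I-Q))\le6c$. Since $U(I-Q)=V-VQ+\Delta(I-Q)$, Lemma 6(a) gives
$$\|\mathcal A^*(\nu)U\|_F\ge\|\mathcal A^*(\nu)U(I-Q)\|_F\ge\big(\tfrac12-o(1)-Cc\big)|\nu|.$$
This proves (8) for small $c$.

Along the flow, $\frac d{dt}|r|^2=-4\|\dot U\|_F^2$. While (8) applies, it follows that $\frac d{dt}|r|\le-\frac12\|\dot U\|_F\le-\frac18|r|$. The path therefore has length at most $2c$ and stays where (8) applies. This proves convergence and the first two bounds.

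Put $\Gamma=\|\mathcal B^*(\xi)U\|_F$, so that $\Gamma\ge|\xi|/4$. We have $\dot U=\rho U-\rho WU+\mathcal B^*(\xi)U$ and $\langle\mathcal B^*(\xi)U,U\rangle=-|\xi|^2$. For $c\le1/64$, therefore,
$$\frac d{dt}|\xi|^2=-4\Gamma^2+4\rho|\xi|^2+4\rho\langle\mathcal B^*(\xi)U,WU\rangle\le-2\Gamma^2+12\rho^2D^2.$$
Let $\bar D=\sup_tD_t$. Multiply by $e^{t/16}$, use $|\xi|^2/16\le\Gamma^2$, and integrate to get
$$\int_0^\infty e^{t/16}\Gamma^2\,dt\le|\xi_0|^2+C|r_0|^2\bar D^2.$$
By Cauchy–Schwarz, $\int\Gamma\le C(|\xi_0|+|r_0|\bar D)$. Since $|\dot D|\le2|\rho|D+2\Gamma$, we obtain
$$\sup_t|D_t-D_0|\le C(|\xi_0|+|r_0|\bar D).$$
For small $c$ this implies $\bar D\le2D_0+C|\xi_0|$. Now (7) follows from $D_\infty^2=\mathcal E(X_\infty)$. ∎

**Corollary 9.** *For every admissible $P$, we have $\mathcal E_{\min}\le\omega+\frac12\epsilon^2+o(\delta^2)$.*

*Proof.* Fix $\eta>0$, and let $\phi$ be the multiple of $1/(w+\eta)$ with $\mu(\phi)=2$. By (5), the residual at $V-\Delta_\phi$ is $o(\delta)$. By (6) and (7), the flow from that point reaches a solution with excess $\omega+\frac14\mu(w\phi^2)\epsilon^2+o(\delta^2)$. Finally, $\mu(w\phi^2)\le4/\mu(1/(w+\eta))$, which tends to $2$ as $\eta\to0$. ∎

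### The full trajectory: what gradient flow chooses

The cheapest correction has profile $1/w$. Gradient flow instead produces the profile $\psi$.

**Theorem 10.** *Let $L\to\infty$, let $P=P_\beta$ be the Gibbs state, and suppose $\tau\to0$. Then w.h.p. the flow from $\alpha I$ converges to a solution, and*
$$\mathcal E(X_\infty(\alpha I))=\omega+2\kappa\epsilon^2+o(\delta^2).$$

*Proof.* We construct an approximate trajectory, show that the flow follows it, and finish with Lemma 8.

*Step 1: the approximate trajectory.* Let $\sigma=\sigma(t)<0$ solve $\dot\sigma=1-e^{2\sigma}$ with $\sigma(0)=-\beta/2$. Define
$$\psi_\sigma(w)=\sum_{k\ge1}\frac{p_ke^{2k\sigma}}{2k+w},\qquad h=e^{2\sigma}\big(1-\tfrac12\mu(\psi_\sigma)\big)=e^{2\sigma}\Big(1-\sum_{k\ge1}p_kq_ke^{2k\sigma}\Big).$$
Then $0\le h\le e^{2\sigma}$, and the supremum and Lipschitz constant of $\psi_\sigma$ are at most $Ce^{2\sigma}$. As $\sigma\to0$, we have $h\to0$ and $\psi_\sigma\to\psi$ uniformly. The recursion $p_{k+1}=p_k(1-q_k)$ gives
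$$(1-e^{2\sigma})(\partial_\sigma+w)\psi_\sigma=(1-e^{2\sigma})\sum_{k\ge1}p_ke^{2k\sigma}=h.\tag{9}$$
Set
$$Y_\sigma=e^{-\sigma W}V,\qquad \tilde U=e^\sigma(Y_\sigma-\Delta_{\psi_\sigma}),\qquad \tilde r=(\dot\sigma,-hb).$$
At time zero, $e^\sigma Y_\sigma=\sqrt\alpha I=U_0$.

For $-\beta/2\le\sigma\le0$ we have $\|Y_\sigma\|_{\rm op}=\|V\|_{\rm op}$ and $\|Y_\sigma-V\|_F\le|\sigma|\,\|WY_\sigma\|_F$. By Lemma 5, uniformly in $\sigma$,
$$N(Y_\sigma)\le Ce^{|\sigma|/8},\qquad \|Y_\sigma-V\|_F\le o(\delta)e^{|\sigma|/8}.\tag{10}$$

The pair $(\tilde U,\tilde r)$ fails to solve (1) by two defects,
$$f=\tilde r-y+\mathcal A(\tilde U\tilde U^\top),\qquad F=\dot{\tilde U}-\mathcal A^*(\tilde r)\tilde U.$$
By (10) and Lemma 6(a), replacing $Y_\sigma$ with $V$ changes $\mathcal A(\tilde U\tilde U^\top)$ by at most $o(\delta)e^{7\sigma/4}$. After this replacement, (5) applies. Hence
$$|f|\le o(\delta)e^{7\sigma/4}.$$
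By (9), $\dot{\tilde U}=\dot\sigma A\tilde U-he^\sigma\Xi V$, so $F=h\,\Xi(\tilde U-e^\sigma V)$. Since $\|\Xi\|_{\rm op}\to0$, the bounds in (10) and Lemma 7 give
$$\|F\|_F\le o(\delta)e^{2\sigma}.$$

*Step 2: stability.* Let $R=U-\tilde U$ and $\zeta=r-\tilde r$. Using $UU^\top-\tilde U\tilde U^\top=RU^\top+\tilde UR^\top$, we have the exact identities
$$\dot R=\mathcal A^*(\tilde r)R+\mathcal A^*(\zeta)U-F,\qquad \mathcal A(RU^\top)=-\zeta-\mathcal A(\tilde UR^\top)-f.$$
The second identity gives
$$\langle R,\mathcal A^*(\zeta)U\rangle=\langle\zeta,\mathcal A(RU^\top)\rangle\le-\tfrac12|\zeta|^2+|\mathcal A(\tilde UR^\top)|^2+|f|^2.$$
By Lemma 6(a), therefore,
$$\frac d{dt}\|R\|_F^2+|\zeta|^2\le\Big(2\lambda_{\max}(\mathcal A^*(\tilde r))+CN(\tilde U)^2\Big)\|R\|_F^2+2|f|^2+2\|F\|_F\|R\|_F.\tag{11}$$
Here $\lambda_{\max}(\mathcal A^*(\tilde r))\le\dot\sigma+e^{2\sigma}$ and $N(\tilde U)^2\le Ce^\sigma$. So $z=e^{-2\sigma}\|R\|_F^2$ satisfies
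$$\dot z+e^{-2\sigma}|\zeta|^2\le Ce^\sigma\big(z+o(\delta^2)\big),\qquad z(0)\le Ce^{-2\beta}\epsilon^2=o(\delta^2).$$

Fix a small $\eta>0$. Until $\sigma$ reaches $-\eta/2$,
$$\int e^\sigma\,dt\le\int_{-\infty}^{-\eta/2}\frac{e^\sigma\,d\sigma}{1-e^{2\sigma}},$$
which is finite and independent of $n$. On this time interval, Grönwall's inequality gives $\sup\|R\|_F=o(\delta)$ and $\int|\zeta|^2\,dt=o(\delta^2)$.

*Step 3: the end of the flow.* Since $\dot\sigma\le1$, the flow spends time at least $\eta/2$ with $\sigma\in[-\eta,-\eta/2]$. At some such time $t_1$ we therefore have $|\zeta|=o(\delta)$. At that time,
$$\|U-V\|_F\le\eta+o(1),\qquad |r|\le2\eta+o(1),\qquad |\xi|\le h\epsilon+o(\delta).$$
By (6) and (10), also
$$\|W^{1/2}U\|_F=e^\sigma\sqrt{\omega+\tfrac14\mu(w\psi_\sigma^2)\epsilon^2}+o(\delta).$$
Lemma 8, applied from time $t_1$, gives convergence to a solution and
$$\Big|\sqrt{\mathcal E(X_\infty)}-\sqrt{\omega+2\kappa\epsilon^2}\Big|\le(c_\eta+o(1))\,\delta,$$
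where $c_\eta\to0$ as $\eta\to0$. Since $\eta$ was arbitrary, the theorem follows. ∎

Inequality (11) is a relative energy estimate, and it is what allows $m\gg n$. In that range $\|\mathcal B^*(\xi)\|_{\rm op}$ can be as large as $\sqrt{m/n}\,|\xi|$, and the true residual depends on $\mathcal B$. In the recovery setting, Stöger and Zhu (2024) handle this dependence with auxiliary trajectories. Here only the operator norm along the explicit trajectory is needed.

For later use, note that $t_1\le\beta/2+C_\eta$. Taking $\eta=c/20$, with $c$ from Lemma 8, we get an absolute constant $T$ such that w.h.p.
$$\|U_t-V\|_F\le c/2\quad\text{and}\quad|r_t|\le c/2\qquad\text{for all }t\ge\beta/2+T.\tag{12}$$

## 5 Evaluating the Excess

It remains to compute $\omega$, $\epsilon$ and $\tau$. We use eigenvalue rigidity (Erdős et al., 2012, Theorem 2.2). For every fixed $a'>0$, w.h.p. for all $j$, the $j$th eigenvalue of a GOE matrix $G$ is within $n^{-2/3+a'}\min(j,n+1-j)^{-1/3}$ of the corresponding semicircle quantile.

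Consequently, if $t\to0$ and $t\ge n^{-2/3+a}$ for some fixed $a>0$, then $\lambda_{\max}(G)=1+o(t)$ and
$$\operatorname{tr}g\Big(\frac{I-G}t\Big)\sim\frac{2\sqrt2}\pi\,nt^{3/2}\int_0^\infty g(s)\sqrt s\,ds\tag{13}$$
for the functions $g(s)=s^je^{-s}$ and $g(s)=s^j(1-s)_+^k$ with $j\ge0$, $k\ge1$. This remains true after a perturbation of $G$ of operator norm $o(t)$. For independent labels it therefore holds with $W$ in place of $I-G$.

### Moderately small initialization

*Proof of Theorem 1.* By Theorem 10 and $\mathcal E_{\min}\ge0$, it suffices to show $\tau\to0$ for the Gibbs state. If $m=o(n)$, then $\tau\le m/n\to0$.

In general, suppose $L\le n/\sqrt{m+n}$, so that $L\le\sqrt n$. By rigidity, $G$ has at least $cnL^{-3/2}$ eigenvalues above $1-1/L$. By (2) and (3), at least that many eigenvalues of $W$ are $O(1/L)$. Since $\beta\sim L$ and $\|P_\beta\|_{\rm op}=1/T_0(\beta)$, we get
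$$\tau=O(\gamma L^{3/2})=O(\gamma^{1/4})\to0.\qquad∎\tag{14}$$

### Vanishing initialization

We need one result of Li et al. (2021, Theorem 5.6), stated here in our units. Suppose the top eigenvalue $1$ of $A$ is simple, with unit eigenvector $v$. Then there is a trajectory $X^{\rm G}_t$ with the following property. For every $X_{\rm init}\succ0$ and every fixed $t$, the flow from $\alpha X_{\rm init}$, evaluated at time $t-\frac12\log(\alpha\,v^\top X_{\rm init}v)$, converges to $X^{\rm G}_t$ as $\alpha\to0$.

*Proof of Theorem 2.* The top eigenvalue of $S$ is almost surely simple. The state $P_\infty=vv^\top$ is admissible, with $\omega=0$.

We claim $\langle Z,P_\infty\rangle\to0$. Since $m=o(n)$, (2) gives $\|S-G\|_{\rm op}\to0$. So by Lemma 4,
$$1+o(1)\ge v^\top(G+Z/2)v=\lambda+\tfrac12v^\top Zv-o(1),$$
which proves the claim. By (4), $\epsilon_\infty^2:=|\mathcal B(P_\infty)|^2\sim\chi/2n$. Corollary 9 now gives the bound on $\mathcal E_{\min}$.

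Let $\Omega$ be the set of matrices $UU^\top$ with $\|U-P_\infty\|_F<c$ and $|r|<c$. It is relatively open in the p.s.d. cone, because the matrix square root is continuous. By Lemma 8, w.h.p. the flow converges uniformly on $\Omega$. So $X_\infty$ is continuous on $\Omega$ and takes values in the solutions.

For fixed $n$, as $\alpha\to0$ we have $P_\beta\to P_\infty$ and $\beta+\log\alpha\to0$. The flow from $\alpha I$ at time $\beta/2+T$ therefore tends to $X_T^{\rm G}$. Applying (12) along a sufficiently fast growing sequence $L$ shows that $X_T^{\rm G}\in\Omega$ w.h.p. On this event,
$$\hat X=X_\infty(X_T^{\rm G})\qquad\text{for every }X_{\rm init}\succ0.$$

Now let $L$ grow so fast that w.h.p. each of $\omega$, $|\epsilon^2-\epsilon_\infty^2|$ and $|\mathcal E(X_\infty(\alpha I))-\mathcal E(\hat X)|$ is below $n^{-2}$. Theorem 10 gives $\mathcal E(\hat X)\sim2\kappa\epsilon_\infty^2\sim\kappa\chi/n$. Since $\kappa>1/4$, w.h.p. $\mathcal E(\hat X)>\mathcal E_{\min}$.

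Finally let $m\gg\sqrt n\log n$, so that $\chi\sim m$. Apply Corollary 9 to the Gibbs state with $L=\sqrt n/2$. Its entropy $\beta\omega+\log T_0(\beta)$ is at most $\log n$, and $T_0(\beta)\ge1$. Hence $\omega\le(\log n)/\beta=o(m/n)$. By (14), $\epsilon^2=O(\gamma L^{3/2})=o(m/n)$. So $\mathcal E_{\min}=o(m/n)$, which gives the last claim. ∎

### Dependence on the scale

*Proof of Theorem 3.* For the Gibbs state, (13) gives
$$T_0(\beta)\sim\sqrt{2/\pi}\,nL^{-3/2},\qquad \omega\sim\frac3{2L},\qquad \|P_\beta\|_F^2=\frac{T_0(2\beta)}{T_0(\beta)^2}\sim\frac{\sqrt\pi L^{3/2}}{4n}.$$
Thus $\tau\to0$, and (4) gives $\epsilon^2\sim\frac m{2n}\|P_\beta\|_F^2$. Theorem 10 yields the formula for the flow.

For the optimum, define $d$ by $d^{5/2}=\frac{15\pi}{16\sqrt2}\gamma$. Then $d\to0$ and $d\ge n^{-2/3+2a/5}$, so (13) applies at scale $d$. Take $P$ proportional to $(dI-W)_+$. By (13) and (4),
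$$\omega\sim\tfrac37d,\qquad \tfrac12\epsilon^2\sim\frac{15\pi\gamma}{56\sqrt2\,d^{3/2}}=\tfrac27d,\qquad \tau=O(d).$$
Also $\langle W^2,P\rangle\le d\,\omega$, so $P$ is admissible. Corollary 9 gives $\mathcal E_{\min}\le(\frac57+o(1))d$.

For the lower bound we use the Gaussian width method (Chandrasekaran et al., 2012). Fix $\eta\in(0,1)$ and put $t=\frac57(1-\eta)d$. A solution with excess at most $t$ has trace at least one. It is therefore a nonzero point of $\ker\mathcal B$ in the cone
$$\mathcal C=\{X\succeq0:\langle tI-W,X\rangle\ge0\}.$$
Let $G'$ be an independent GOE matrix, and let
$$\mathsf w=\mathbb E_{G'}\sup\{\sqrt{2n}\,\langle G',X\rangle:X\in\mathcal C,\ \|X\|_F=1\}.$$
By Gordon's (1988) theorem, if $\mathsf w\le\sqrt{m-2}$, then given $S$ such a point exists with probability at most $\exp(-(\sqrt{m-2}-\mathsf w)^2/2)$.

For any $s\ge0$, we have $\mathsf w\le\mathbb E_{G'}\Theta$, where
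$$\Theta=\sqrt{2n}\,\big\|(G'+s(tI-W))_+\big\|_F.$$
Choose $u=2t/5$ and $s=(2u)^{-1/2}$. Then $G'+sS=\sqrt{1+s^2}\,G''$ with $G''$ a GOE matrix. Moreover $\sqrt{1+s^2}=s(1+u+o(u))$ and $\lambda=1+o(u)$. So, in operator norm,
$$G'+s(tI-W)=s\big((t+u)I-(I-G'')+o(u)\big).$$
By (13), with $t+u=(1-\eta)d$,
$$\Theta^2\sim2n\cdot\frac1{2u}\cdot\frac{2\sqrt2}\pi\cdot\frac{16}{105}\,n\,(t+u)^{7/2}=(1-\eta)^{5/2}m.$$
Given $S$, the variable $\Theta$ is a 1-Lipschitz function of a standard Gaussian, so $\mathbb E_{G'}\Theta=\Theta+O(1)$. Hence $\mathsf w\le((1-\eta)^{5/4}+o(1))\sqrt m$, and w.h.p. no solution has excess at most $t$. Letting $\eta\to0$ completes the proof. ∎

## 6 Discussion

Gunasekar et al. expected the non-commutative terms of the time ordered exponential to become negligible as the initialization vanishes. For Gaussian measurements, it is high dimension that makes them small. They have size $\epsilon$, and $\epsilon^2$ is about $m/2n$ divided by the effective rank $1/\|P_\beta\|_F^2$ of the Gibbs state. Shrinking the initialization moves this state toward the top of the spectrum, which lowers the first cost $\omega$. It also lowers the effective rank, which raises the second cost $2\kappa\epsilon^2$.

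In the regime of Theorem 2, a gap in the nuclear norm is therefore a property of the exact flow. It does not come from numerical error or from an initialization that is too large. The gap can be a constant factor. Since the theorem holds along every sequence with $\sqrt n\log n\ll m\ll n$, a diagonal argument extends it to small fixed ratios. For every $\eta>0$ and every sufficiently small fixed $\theta>0$, with $m=\lfloor\theta n\rfloor$ and $n$ large, $\|\hat X\|_*/\mathrm{OPT}$ lies within $1+(\kappa\pm\eta)\theta$ with probability at least $1-\eta$.

Our results are asymptotic, and we do not claim numerical accuracy at the size $n=50$ of the original simulations. At finite scale we treat only the initialization $\alpha I$. Two regimes remain open. One is the limit $\alpha\to0$ when $m/n$ is not small. The other is planted labels between $m=nr_*/2$ and the recovery threshold. In both, we expect the other measurements to stop being a small perturbation of the one that carries the labels.
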